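\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\bx}{{\bf X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}[2]{D_{KL}(#1\parallel #2)}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Near-Optimal $k$-Tree Modeling of Minor-Free Markov Networks\\ with a Retained Subgraph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ding et al.\ (2018) showed that an optimal Markov $k$-tree can be learned in polynomial time when it must retain a prescribed backbone. This paper determines which prescribed subgraphs allow $k$-trees to approximate networks of unbounded tree width. We prove that if a graph excludes a fixed minor and its retained subgraph has bounded path width, then a random deletion of other edges, each with probability at most $\eps$, leaves bounded tree width. Among minor-closed classes of retained subgraphs, bounded path width is also necessary, even in planar graphs and even if only a constant fraction of the edges is to survive. In particular, the optimal backbone $k$-tree comes within $\eps$ bits per variable of every minor-free Markov network on that backbone, with $k$ independent of the number of variables. The same boundary governs inference with hard constraints. If these form a graph of bounded path width, the MAP value of a minor-free network has a polynomial-time approximation scheme. If they may form any forest, it has no constant-factor approximation unless ${\rm FPT}={\rm W[1]}$.
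\end{abstract}

\section{Introduction}

A model for random variables $\bx=\{X_1,\dots,X_n\}$ often has a part that is fixed in advance. Consecutive residues of a molecule are bonded, consecutive observations of a time series are related, and some variables are tied by constraints that may never be violated. A tractable approximation should keep this part intact and simplify only the rest.

Chow and Liu \cite{CL} found the Markov tree of least information loss as a maximum spanning tree. For $k$-trees with $k\geq2$ the corresponding problem is NP-hard \cite{Sre}. Ding et al.\ \cite{Ding} observed that a fixed part removes the difficulty: the best $k$-tree containing the {\it backbone} path $X_1X_2\cdots X_n$ can be computed in polynomial time for fixed $k$. Dastjerdi and Cai \cite{DC} treat retained spanning trees of bounded degree. These results compare the output with other $k$-trees. They do not say how well it describes a system whose true network has large tree width, such as a chain folded into a sheet.

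When nothing has to be retained, there is a classical answer. By Baker's layering \cite{Bak} for planar graphs, and by the theorem of DeVos et al.\ \cite{DeV} for graphs with an excluded minor, deleting an $\eps$ fraction of the edge weight leaves bounded tree width. Dvo\v{r}\'ak \cite{Dvo} studies such properties under the name fractional fragility. They give approximation schemes for soft constraints \cite{RWZ}, and for hard constraints that satisfy a monotonicity condition \cite{MWZ}. Layering, however, cuts the backbone. For planar contact graphs, a constant fraction of the weight can be kept together with the backbone by splitting the other edges into a few simple families \cite{AM,GIP}.

In this paper we find the exact extent to which the classical answer survives retention. First, we prove that it holds for every excluded minor and every retained subgraph of bounded path width. Second, we prove that it fails completely for retained forests, even in the plane. Every minor-closed class of retained subgraphs falls under one of the two cases. Third, we show that the same dichotomy holds for the information loss of Markov $k$-trees and for the complexity of approximate inference with arbitrary hard constraints. We also obtain an approximation scheme for learning a maximum weight backbone graph from any proper minor-closed class.

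Section 2 gives the definitions and states the dichotomy. Section 3 treats retained paths on a surface. Section 4 extends the result to excluded minors and bounded path width, and proves the converse. Learning and inference are the subject of Section 5, and Section 6 closes with some remarks.

\section{Markov Networks with a Retained Subgraph}

\subsection{$k$-Trees and Information Loss}

A {\it $k$-tree} is built from a $k$-clique by repeatedly joining a new vertex to an existing $k$-clique. The order in which the vertices appear is a {\it creation order}, and the earlier neighbors of $X_i$ form its parent set $\pi(X_i)$. A graph has tree width at most $k$ exactly when it is a spanning subgraph of a $k$-tree; for $n\leq k$ we count the complete graph as a $k$-tree. We use tree decompositions, path decompositions and minors in the standard sense. A {\it linear forest} is a disjoint union of paths.

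A distribution $Q$ is a {\it Markov network} on a graph $G$ if separation in $G$ implies conditional independence. For a distribution $P$ and a $k$-tree $G$, put $P_G(\bx)=\prod_iP(X_i\,|\,\pi(X_i))$. The {\it information loss} of $G$, in bits, is
\begin{equation}\label{loss}
\KL{P}{P_G}=\sum_iH(X_i)-H(\bx)-\Delta_G,\qquad \Delta_G=\sum_iI(X_i;\pi(X_i)),
\end{equation}
where $I$ denotes mutual information \cite{Ding}. The same formula holds for any directed acyclic graph. Among the distributions that factorize over the cliques of a $k$-tree $G$, the one with least divergence from $P$ is $P_G$ \cite{Lau}.

\subsection{Thinning and the Main Theorems}

\begin{definition}\rm
Let $F$ be a subgraph of $G$. An {\it $(\eps,k)$-thinning} of $(G,F)$ is a random set $D\subseteq E(G)\setminus E(F)$ such that $\Pr[e\in D]\leq\eps$ for every edge $e$, and $G-D$ always has tree width at most $k$.
\end{definition}

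\begin{theorem}\label{main}
For all $h$, $p$ and $\eps>0$ there is $k$ with the following property. If $G$ has no $K_h$ minor and $F\subseteq G$ has path width at most $p$, then $(G,F)$ has an $(\eps,k)$-thinning.
\end{theorem}

\begin{theorem}\label{converse}
For all $k$ and $\delta>0$ there are a planar graph $G$ and a spanning forest $F\neq G$ with the following property. Every graph of tree width at most $k$ that contains $F$ contains at most a $\delta$ fraction of $E(G)\setminus E(F)$.
\end{theorem}

A minor-closed class either contains all forests or has bounded path width \cite[I]{RS}. The two theorems therefore give a dichotomy.

\begin{corollary}
The following are equivalent for a minor-closed class $\cal F$.
\begin{enumerate}
\item[(1)] $\cal F$ has bounded path width.
\item[(2)] For all $h$ and $\eps>0$ there is $k$ such that $(G,F)$ has an $(\eps,k)$-thinning whenever $G$ has no $K_h$ minor and $F\in\cal F$.
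\item[(3)] For some $\eps<1$ and some $k$, the pair $(G,F)$ has an $(\eps,k)$-thinning whenever $G$ is planar and $F\in\cal F$.
\end{enumerate}
\end{corollary}

By adding isolated vertices, we always assume that $F$ spans $G$.

\section{Retaining Paths on a Surface}

We cut the retained path into finer and finer intervals, in such a way that the edges between intervals line up along one-dimensional tracks. Random deletions then break the long tracks. A track that closes into a short ring is left alone, because it involves only a few intervals.

\subsection{Chord Diagrams and Their Refinements}

\begin{definition}\rm
A {\it chord diagram of genus $\gamma$} consists of a path $1,\dots,N$ and a matching on its vertices, drawn without crossings in a surface of Euler genus at most $\gamma$. The path runs along the boundary of a disc. Each matching edge, or {\it chord}, lies inside the disc ({\it page} 0) or outside it ({\it page} 1). If $u$ is an end of a chord, its {\it partner} $\bar u$ is the other end.
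\end{definition}

A set $M$ of path edges cuts the path into $|M|+1$ intervals. A chord and its ends are {\it active} if the two ends lie in different intervals. List the active ends of one page in path order. A {\it run} is a maximal block of consecutive entries that lie in one interval and have their partners in one interval.

\begin{lemma}\label{runs}
The two pages together have at most $12(\gamma+1)|M|$ runs.
\end{lemma}

\begin{proof}
We may assume $M\neq\emptyset$. Fix a page and keep only its active chords. Delete $M$, draw a new vertex in the other page, join it once to each interval, and contract the intervals. This gives a connected loopless multigraph on $|M|+2$ vertices. It has a cellular embedding with the same rotations and Euler genus at most $\gamma$. By Euler's formula the face lengths $\ell_f\geq2$ satisfy $\sum_f(\ell_f-2)\leq2(|M|+\gamma)$.

Each run begins at a corner between two edges that lead to different neighbors. Such a corner lies in a face with $\ell_f\geq3$, and then $\ell_f\leq3(\ell_f-2)$. So the page has at most $6(|M|+\gamma)\leq6(\gamma+1)|M|$ runs.
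\end{proof}

Given a chain $M_0\subseteq M_1\subseteq\cdots$, we call the intervals and active chords of $M_t$ the {\it $t$-intervals} and the {\it $t$-active} chords. We write $u\sim_tv$ if $u$ and $v$ lie in the same $t$-interval. The next proof adapts the idea of fractional cascading \cite{CG}. Put $c=12\gamma+13$.

\begin{lemma}\label{refine}
There is a chain $\emptyset=M_0\subseteq\dots\subseteq M_T$, ending with the set of all path edges, such that for every $t<T$:
\begin{enumerate}
\item[(a)] each $t$-interval contains fewer than $8c$ of the $(t+1)$-intervals;
\item[(b)] if $u\sim_{t+1}v$ are $t$-active ends of the same page, then $\bar u\sim_t\bar v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $T$ with $(2c)^T\geq N$. Start with $M_T$ full and the other sets empty. Apply the following operations as long as possible.

{\it Split at level $t$.} If a $t$-interval violates (a), add to $M_t$ an edge of $M_{t+1}$ that divides it into two parts, each containing at least $4c$ of the $(t+1)$-intervals.

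{\it Repair at level $t$.} Suppose $u<v$ are consecutive $t$-active ends of one page, with $u\sim_{t+1}v$ and $\bar u\not\sim_t\bar v$. Add the edge $\{u,u+1\}$ to $M_{t+1},\dots,M_T$. We call this a repair at $u$ with witness $v$.

The sets only grow, so the process stops, and then (a) and (b) hold. It remains to show that $M_0$ is still empty. Below, $M_t$ denotes the final set.

The splits at level $t$, if there are any, divide the path into parts that each contain at least $4c$ of the $(t+1)$-intervals. Hence there are at most $|M_{t+1}|/(4c)$ of them.

No run of $M_t$ contains two ends $u<u'$ that were repaired at level $t$. Suppose otherwise, and let $v$ be the witness of $u$. If $v\leq u'$, then $v$ belongs to the run, although $\bar u\not\sim_t\bar v$. If $v>u'$, then $u'$ was inactive at a moment when $u$ was active. This is impossible, since $u\sim_tu'$ and $\bar u\sim_t\bar u'$ hold throughout the process. By Lemma~\ref{runs}, there are thus at most $(c-1)|M_t|$ repairs at level $t$.

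For $t<T$, each edge of $M_t\setminus M_{t-1}$ comes from a split at level $t$ or a repair at level $t-1$. With $M_{-1}=\emptyset$ we obtain
\[|M_t|\leq c\,|M_{t-1}|+|M_{t+1}|/(4c).\]
Induction on $t$ gives $|M_t|\leq|M_{t+1}|/(2c)$. Therefore $|M_0|\leq(N-1)/(2c)^T<1$.
\end{proof}

\begin{definition}\rm
A {\it $t$-walk} from $x$ to $y$ is a sequence of directed chords $(u_1,\bar u_1),\dots,(u_\ell,\bar u_\ell)$ with $x\sim_tu_1$, $\bar u_i\sim_tu_{i+1}$ and $\bar u_\ell\sim_ty$. The empty sequence is allowed if $x\sim_ty$. The walk is {\it straight} if the pages alternate.

Label each edge $\{i,i+1\}$ of the integer line by $i\bmod2$. A walk moves a token on this line: each chord moves it along the unique incident edge labeled by the page of the chord. For a token that starts at $0$, the final position is the {\it offset} of the walk, and the largest distance from $0$ attained is its {\it reach}.
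\end{definition}

Every $t$-walk is also a $t'$-walk for $t'\leq t$.

\begin{lemma}\label{track}
For every $w\geq1$ there is a chain $(M_t)_{t\in\mathbb Z}$, empty for $t\leq0$ and full for large $t$, such that for all $t$:
\begin{enumerate}
\item[(A)] each $t$-interval contains at most $(8c)^{2w}$ of the $(t+1)$-intervals;
\item[(B)] if two $(t+1)$-walks of $t$-active chords start at the same vertex, have reach at most $w$ and have equal offsets, then they end in the same $t$-interval.
\end{enumerate}
\end{lemma}

\begin{proof}
We first prove a claim about the chain of Lemma~\ref{refine}. Suppose an $s$-walk from $x$ to $y$ uses only $(s-j)$-active chords, and moves a token from an integer $z$ back to $z$ while keeping it within distance $j$ of $z$. We claim that $x\sim_{s-j}y$.

For $j=0$ the walk is empty. For $j>0$, cut the walk at the returns to $z$. It suffices to treat one excursion $(u_1,\bar u_1),\dots,(u_\ell,\bar u_\ell)$. Its first chord moves the token to a neighbor $z'$ of $z$, and its last chord moves it back, so the two chords have the same page. The chords between them move the token from $z'$ to $z'$ within distance $j-1$ of $z'$. By induction $\bar u_1\sim_{s-j+1}u_\ell$, and (b) gives $u_1\sim_{s-j}\bar u_\ell$. This proves the claim.

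Now pad the chain with empty and full sets, and keep every $2w$-th set. Property (A) is immediate. For (B), apply the claim with $j=2w$ to the reverse of the first walk followed by the second.
\end{proof}

\subsection{Thinning a Chord Diagram}

The separate treatment of periodic tracks in the next proof is modeled on synchronizing sets of strings \cite{KK}.

\begin{proposition}\label{core}
For all $\gamma$ and $m\geq2$ there is $k$ such that every chord diagram of genus $\gamma$, with its path retained, has a $(3/m,k)$-thinning.
\end{proposition}

\begin{proof}
Let $s=\lceil m\ln(2m)\rceil$ and $R=2^s$. Take the chain of Lemma~\ref{track} for $w=3R$.

\medskip\noindent{\bf Step 1: bands.}
The {\it birth} $\beta(e)$ of a chord $e$ is the least $t$ for which it is $t$-active. For $t\geq\beta(e)$, its {\it $t$-ladder} is the set of chords of its page that join the same two $t$-intervals. Call $e$ {\it $t$-recurrent} if there is a straight $t$-walk of between $2$ and $R$ chords, all $\beta(e)$-active, whose first and last chords lie in the $t$-ladder of $e$. Let $\rho(e)$ be the least $t\geq\beta(e)$ for which $e$ is not $t$-recurrent. It exists, because no straight walk has two chords once all intervals are single vertices.

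The {\it band} of $e$ is its $\rho(e)$-ladder. A chord in this band has its ends in the same intervals as $e$ at all levels up to $\rho(e)$. So it has the same $\beta$, the same $\rho$ and the same band. Thus the bands partition the chords.

A straight $t$-walk of $R$ chords, all with $\rho\leq t$, meets more than $s$ bands. To see this, take any nonempty segment of the walk and a chord $e$ of latest birth in it. The band of $e$ occurs only once in the segment, since otherwise $e$ would be $\rho(e)$-recurrent. A word over $d$ symbols in which every nonempty segment has a uniquely occurring symbol has length below $2^d$, as one sees by splitting at that symbol and using induction.

\medskip\noindent{\bf Step 2: the deleted chords.}
{\it Strike} each band, with all its chords, independently with probability $1/m$. Call a chord $e$ {\it unlucky} if it is the first chord of a straight $(\rho(e)+1)$-walk of $R$ chords, all with $\rho\leq\rho(e)$ and none struck. Choose a uniformly random residue class modulo $3m$, and call its members {\it checkpoints}. Let $D$ consist of the struck chords, the unlucky chords, and the chords born at $\tau-2$, $\tau-1$ or $\tau$ for some checkpoint $\tau$. The other chords are {\it survivors}.

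We bound the probability that $e$ is unlucky. Fix a direction of $e$. Consider the straight $(\rho(e)+1)$-walks of $R$ chords that start with $e$ in this direction and have $\rho\leq\rho(e)$ throughout. By (B), applied to their prefixes, their $i$-th chords lie in one $\rho(e)$-ladder, and hence in one band. So all these walks meet the same bands, and by Step 1 there are more than $s$ of them. The probability that none is struck is at most $(1-1/m)^s\leq1/(2m)$. There are two directions, so $e$ is unlucky with probability at most $1/m$. Altogether $\Pr[e\in D]\leq3/m$.

\medskip
For Steps 3 to 5 fix a checkpoint $\tau$, and put $\theta=\tau-2$ and $\sigma=\tau-3$. Every $\tau$-active survivor is $\sigma$-active. Call such a survivor {\it settled} if $\rho\leq\theta$, and {\it unsettled} otherwise.

\medskip\noindent{\bf Step 3: a $\tau$-walk of settled chords has reach below $2R$.}
Suppose not, and stop the walk when the token first attains distance $2R$, say at $+2R$. Let $e_i$ be the chord that first takes the token to $i$. The prefix ending just after $e_i$ and the prefix ending just before $e_{i+1}$ have the same offset. By (B), $e_1,\dots,e_{2R}$ is a straight $(\tau-1)$-walk. Choose $e_i$ with the largest $\rho$. Read forwards or backwards from $e_i$, this walk has at least $R$ chords. Since $\rho(e_i)+1\leq\tau-1$, the chord $e_i$ is unlucky, a contradiction.

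\medskip\noindent{\bf Step 4: an unsettled chord lies on a short ring.}
An unsettled chord $e$ is $\theta$-recurrent. Let $(u_1,\bar u_1),\dots,(u_\ell,\bar u_\ell)$ be a walk that shows this. Its chords are $\sigma$-active, and $\ell$ is odd.

Suppose $u_1\sim_\theta\bar u_\ell$. Follow the walk and its reverse from $u_1$ up to the two ends of the middle chord. The offsets agree, so by (B) these two ends lie in one $\sigma$-interval. This is impossible for a $\sigma$-active chord. Hence $u_1\sim_\theta u_\ell$, and the first $\ell-1$ chords form a closed $\theta$-walk whose pages alternate cyclically. Call it the {\it ring} of $e$. It visits the $\theta$-intervals of both ends of $e$. Let $Z(e)$ be the union of the at most $R$ $\sigma$-intervals that it visits.

Starting at either end of $e$ and going around the ring forwards or backwards, we obtain a straight walk of any prescribed offset. So (B) implies:
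\begin{quote}
$(*)$ Every $\theta$-walk of $\sigma$-active chords that starts at an end of $e$ and has reach at most $3R$ ends in $Z(e)$.
\end{quote}

\noindent{\bf Step 5: clusters are small.}
A {\it $\tau$-cluster} is a component of the graph formed by the survivors and the path edges outside $M_\tau$. Any two of its vertices are joined by a $\tau$-walk of $\tau$-active survivors. We claim that it meets at most $4R$ of the $\sigma$-intervals.

If the cluster has no unsettled chord, then by Step 3 these walks from a fixed vertex have reach below $2R$. They have fewer than $4R$ different offsets, and the claim follows from (B).

Otherwise, fix an unsettled chord $e_0$ of the cluster, and take a walk from an end of $e_0$ to any vertex $y$ of the cluster. Let $e_1,\dots,e_j$ be the unsettled chords on it, in order. By Step 3, the piece from $e_i$ to $e_{i+1}$ has reach below $2R$. If we extend this piece by part of one turn around the ring of $e_{i+1}$, the reach stays below $3R$. So $(*)$ gives $Z(e_{i+1})\subseteq Z(e_i)$. Applied to the last piece, $(*)$ gives $y\in Z(e_j)$. Hence the cluster lies in $Z(e_0)$.

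\medskip\noindent{\bf Step 6: the tree decomposition.}
Take the checkpoints from one with $M_\tau$ empty to one with $M_\tau$ full. Their clusters form a rooted tree, in which the parent of a $(\tau+3m)$-cluster is the $\tau$-cluster containing it. Let the bag of a $\tau$-cluster consist of the first and last vertices of all $(\tau+3m)$-intervals in it.

The bags containing a given vertex form a path in the tree. A path edge of $M_{\tau+3m}\setminus M_\tau$ lies in the bag of its $\tau$-cluster, and each survivor lies in a bag of the last checkpoint. So this is a tree decomposition of the diagram without $D$. By Step 5 and (A), its bags have at most $8R\,(8c)^{18R(m+1)}$ vertices.
\end{proof}

\begin{proposition}\label{surface}
For all $\gamma$ and $\eps>0$ there is $k$ such that $(G,F)$ has an $(\eps,k)$-thinning whenever $G$ has Euler genus at most $\gamma$ and $F$ is a linear forest.
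\end{proposition}

\begin{proof}
Add edges to make the embedded graph connected, and extend $F$ to a spanning tree. A thin neighborhood of this tree is a disc, whose boundary curve crosses each non-tree edge twice. For each path of $F$, give the curve a detour inside the disc. The detour goes to the first vertex of the path, runs along the path, and returns closely along one side of it. It crosses once each edge end that leaves the path on that side.

The new curve is simple and bounds a disc. It contains $F$ and all vertices, and it crosses every other edge at most four times. Subdivide the edges at the crossings. Then stretch each vertex along the curve into a path with one vertex for each incident edge piece, and open the curve at a point off the drawing. We obtain a chord diagram in which each edge outside $F$ is represented by at most five chords.

Apply Proposition~\ref{core} with $m\geq15/\eps$, and delete an edge of $G$ if one of its chords is deleted. What remains of $G$ is a minor of what remains of the diagram.
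\end{proof}

\section{Retention under an Excluded Minor}

\subsection{From Surfaces to Minor-Free Graphs}

\begin{definition}\rm
A graph is {\it $a$-almost embedded} if it is the union of a graph $G^0$, embedded in a surface of Euler genus at most $a$, and at most $a$ disjoint graphs called {\it vortices}. The vortices correspond to disjoint closed discs in the surface. The disc of a vortex meets $G^0$ only in vertices $v_1,\dots,v_\ell$, which lie in this order on its boundary. The vortex shares exactly these vertices with $G^0$, and it has a path decomposition $Y_1,\dots,Y_\ell$ with $v_i\in Y_i$ and $|Y_i|\leq a$.
\end{definition}

In a rooted tree decomposition $(V_x)$, let $S_x$ be the intersection of $V_x$ with the parent bag, with $S_x=\emptyset$ at the root. The {\it torso} at $x$ is $G[V_x]$ with cliques added on $S_x$ and on $S_y$ for each child $y$. We use the structure theorem of Robertson and Seymour \cite[XVI]{RS} in the following form.

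\begin{proposition}[{\cite[Theorem 4]{DKMW}}]\label{structure}
For every $h$ there is $a$ such that each graph with no $K_h$ minor has a rooted tree decomposition $(V_x)$ and sets $A_x$, with $S_x\subseteq A_x\subseteq V_x$ and $|A_x|\leq a$, satisfying the following. The torso at $x$ minus $A_x$ is $a$-almost embedded. For each child $y$ of $x$, the set $S_y\setminus A_x$ has at most three vertices or lies in one bag of a vortex.
\end{proposition}

The next fact is known \cite{DH}; we recall the argument.

\begin{lemma}\label{vortex}
An $a$-almost embedded graph has a tree decomposition in which each vortex bag lies in some bag, and whose width is bounded in terms of $a$ and the tree width of $G^0$.
\end{lemma}

\begin{proof}
Obtain $G^+$ from $G^0$ by drawing the path $v_1\cdots v_\ell$ along the boundary of each vortex disc. Replacing each $v_i$ by $Y_i$ turns a tree decomposition of $G^+$ into one of the required kind. So it suffices to bound the tree width of $G^+$.

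In a fixed surface, a graph of sufficiently large tree width contains a large wall drawn in a disc bounded by its outer cycle \cite[V]{RS}, \cite{Tho}. Within such a wall of $G^+$, take $a+1$ large subwalls in disjoint discs. The interior of a vortex disc avoids $G^+$, so it meets at most one of these discs. Hence one of them has no added edge in its interior, and $G^0$ contains a large wall.
\end{proof}

The difficulty in combining the torsos is that a retained path may pass through arbitrarily many of them. An edge next to such a path must not be put at risk in each one.

\begin{proposition}\label{linear}
Theorem~\ref{main} holds when $F$ is a linear forest.
\end{proposition}

\begin{proof}
Take the decomposition of Proposition~\ref{structure}. Let $W_y$ be the union of the bags at or below $y$, minus $S_y$. For a child $y$ of $x$, put $U_y=S_y\setminus A_x$.

Consider the children $y$ of $x$ with $|U_y|\leq3$. Call $y$ {\it exceptional} if $W_y$ contains an $F$-neighbor of a vertex of $A_x$, or an end of a component of $F$ that meets $A_x$. Otherwise call $y$ {\it ordinary}. The sets $W_y$ of these children are disjoint, so at most $4a$ children of $x$ are exceptional.

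Let $y$ be ordinary. Each component of $F[W_y]$ has at most two $F$-edges leaving it, and they end in $U_y$. Call the component a {\it bridge} if there are two such edges, and a {\it tail} if there is one. A vertex of $U_y$ is {\it loose} for $y$ if no bridge in $W_y$ is attached to it.

Let $F_x$ consist of the $F$-edges inside $V_x\setminus A_x$ and, for each bridge of an ordinary child, the torso edge joining its two attachments. This is a linear forest. Apply Proposition~\ref{surface} with $\delta=\eps/13$ to the embedded part of the torso at $x$, retaining its edges in $F_x$. Let $D_x$ be the resulting random set.

Call an ordinary child $y$ {\it broken} if $D_x$ has an edge inside $U_y$. In that case, call the tails in $W_y$ that are attached to loose vertices {\it freed}. Let $D$ consist of the edges of $E(G)\setminus E(F)$ that
\begin{enumerate}
\item[(i)] belong to some $D_x$, or
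\item[(ii)] join $W_y$ to a loose vertex of a broken child $y$, or
\item[(iii)] have an end on a freed tail.
\end{enumerate}

{\it Probabilities.} A given child is broken with probability at most $3\delta$. Fix an edge $uv$. Since $S_x\subseteq A_x$, the vertex $u$ lies in $V_x\setminus A_x$ for at most one $x$. So (i) has probability at most $\delta$. In (ii), the loose end determines $x$ and the other end determines $y$. So (ii) has probability at most $6\delta$.

For (iii), suppose $u$ lies on a tail of an ordinary child $y$ of $x$. The tail contains an end of its component of $F$. As $y$ is ordinary, this component avoids $A_x$, and hence avoids $S_x$. It also meets $V_x$. So $x$ is the highest node whose bag meets the component. Thus $u$ determines both $x$ and $y$, and (iii) has probability at most $6\delta$. In total $\Pr[uv\in D]\leq\eps$.

{\it Tree width.} The freed tails are pendant paths of $G-D$. It therefore suffices to bound the tree width of the graph $G'$ obtained from $G-D$ by deleting all edges incident with them. Let $S'_x$ be the set of vertices of $S_x$ that have a $G'$-neighbor in $W_x$. The sets $(V_x\setminus S_x)\cup S'_x$ form a tree decomposition of $G'$, in which the bag at $x$ meets the parent bag in $S'_x$. So it suffices to find, for each $x$, a tree decomposition of $G'[V_x]$ of bounded width in which $S'_x$ lies in a bag, and so does $S'_y$ for each child $y$.

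Apply Lemma~\ref{vortex} to the torso at $x$ minus $A_x$ and $D_x$. Add to each bag the $F_x$-neighbors of its vertices, which at most triples its size. Then add to all bags the set $A_x\supseteq S'_x$ and the sets $S_y$ of the exceptional children. This takes care of the exceptional children and of those with $U_y$ in a vortex bag. If $y$ is ordinary and not broken, then $U_y$ is still a clique and lies in a bag. If $y$ is broken, then $S'_y$ has no loose vertex. The other vertices of $U_y$, if any, form a path of $F_x$ on two or three vertices, and so they lie in a bag.
\end{proof}

\subsection{From Paths to Bounded Path Width}

\begin{proposition}\label{forest}
Theorem~\ref{main} holds when $F$ is a forest.
\end{proposition}

\begin{proof}
Root each tree of $F$. We first partition the vertices into paths of $F$, calling the remaining $F$-edges {\it links}, so that every vertex has at most $2p$ links between itself and its root.

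A tree of path width $p\geq1$ has a path that meets all bags of an optimal path decomposition. Removing this path leaves path width at most $p-1$. As the first part, go from the root to this path and then along it to one of its ends. Take the rest of the path as the second part. Now recurse on the remaining subtrees, each of which is entered after at most two links.

Apply Proposition~\ref{linear} to this linear forest with $\delta=\eps/(4p+1)$, obtaining $D_0$. Call a vertex {\it detached} if some link between it and its root lies in $D_0$. Let $D$ consist of the edges outside $F$ that lie in $D_0$ or have a detached end. Each edge lies in $D$ with probability at most $(4p+1)\delta$. Moreover, $G-D$ is a subgraph of $G-D_0$ with pendant trees attached, so its tree width is bounded.
\end{proof}

\begin{definition}\rm
A {\it $b$-frame} of a graph $F$ consists of a spanning forest $T\subseteq F$ with the same components as $F$, and a subtree $T_u\ni u$ of $T$ for each vertex $u$. The subtrees of adjacent vertices of $F$ must intersect, and each vertex may lie in at most $b$ subtrees.
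\end{definition}

\begin{lemma}\label{frame}
For every $p$ there is $b$ such that each graph of path width at most $p$ has a $b$-frame.
\end{lemma}

We prove the lemma in Appendix A.

\begin{proof}[Proof of Theorem~\ref{main}]
Take a $b$-frame of $F$. Its forest $T$ has path width at most $p$, so Proposition~\ref{forest} gives an $(\eps,k_0)$-thinning $D_0$ of $(G,T)$. Put $D=D_0\setminus E(F)$. In a tree decomposition of $G-D_0$ of width at most $k_0$, replace each vertex $v$ by the set $\{u:v\in T_u\}$. Since each $T_u$ is connected in $G-D_0$, the result is a tree decomposition of $(G-D_0)\cup F=G-D$. Its width is below $b(k_0+1)$.
\end{proof}

\subsection{Forests Cannot Be Retained}

\begin{definition}\label{gadget}\rm
Fix $r\geq4$ and $g\geq1$, and put $L=gr(r-1)$. We define graphs $\Gamma_j$ with terminals $s,t$ and with {\it hard} and {\it soft} edges. The graph $\Gamma_0$ is a single soft edge $st$. To build $\Gamma_{j+1}$:
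\begin{enumerate}
\item Place $g$ disjoint $r\times r$ grids side by side, and make their vertical edges hard.
\item Join $s$ to the top of each odd column, and $t$ to the bottom of each even column, by hard edges.
\item Replace each of the $L$ horizontal edges $uv$, where $u$ is in an odd column, by a {\it child} copy of $\Gamma_j$ with terminals $s',t'$, together with hard edges $us'$ and $vt'$.
\end{enumerate}
\end{definition}

By induction, $\Gamma_j$ is planar with $s$ and $t$ on the outer face. Its hard edges form two trees, one containing $s$ and the other $t$. Its $L^j$ soft edges form a matching between these trees. Since $gr^2+2\leq2(L-1)$, it has at most $4L^j$ vertices.

\begin{proof}[Proof of Theorem~\ref{converse}]
Take $g=1$ and $r>k$. Let $G=\Gamma_j$, and let $F$ be its forest of hard edges. Suppose $G'\supseteq F$ has tree width at most $k$. Call a copy in the construction {\it live} if $G'$ contains one of its soft edges. The terminals of a live copy are connected in $G'$ within that copy. If all $L$ children of a copy were live, then $G'$ would have an $r\times r$ grid minor, which has tree width $r$. So $G'$ contains at most $(L-1)^j$ of the $L^j$ soft edges. Choose $j$ with $(1-1/L)^j\leq\delta$.
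\end{proof}

\section{Efficient Computation with a Retained Subgraph}

\subsection{Efficient Learning of Near-Optimal Topologies}

\begin{theorem}\label{learn}
For all $h,p,d$ and $\eps>0$ there is $k$ with the following property. Let $P$ be any distribution of $n$ variables with at most $q$ values each, let $F$ be a graph on $\bx$ of path width at most $p$, and let $G^*$ be a $k$-tree of least information loss among those containing $F$.
\begin{enumerate}
\item[(1)] For every Markov network $Q$ on a graph $G\supseteq F$ with no $K_h$ minor,
\[\KL{P}{P_{G^*}}\leq\KL{P}{Q}+\eps n\log_2q.\]
\item[(2)] Let $B$ be a directed acyclic graph of in-degree at most $d$ whose underlying graph, together with $F$, has no $K_h$ minor. Then $\Delta_{G^*}\geq(1-\eps)\Delta_B$.
\end{enumerate}
In contrast, for every $k$ there are a planar binary Markov network $P$ and a spanning forest of its graph such that each $k$-tree containing the forest loses at least $n/5$ bits.
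\end{theorem}

\begin{proof}
We use the following observation. In a graph of tree width $k_0$, take disjoint connected sets $C$, each with a set $N_C$ of neighbors such that $|C\cup N_C|\leq b$. If every $C\cup N_C$ is made a clique, the tree width stays below $b(k_0+1)$. Indeed, one can add $C\cup N_C$ to each bag that meets $C$.

(1) Graphs with no $K_h$ minor have bounded average degree and balanced separators of size $O(\sqrt n)$ \cite{AST}. Removing the vertices of high degree and then separating recursively gives a set $Z$ with $|Z|\leq\eps n/2$ and the following property, for a constant $b=b(h,\eps)$. Each component $C$ of $G-Z$ has at most $b$ vertices, all of degree at most $b$ in $G$. Let $N_C\subseteq Z$ be the neighborhood of $C$.

Apply Theorem~\ref{main} with deletion probability $\eps/(2b^2)$. Call $C$ {\it intact} if no edge incident with it is deleted. For some outcome $D$, at most $\eps n$ vertices lie outside the intact components. Let $Q'$ make these variables independent and uniform, and draw each intact $C$ from $Q(x_C\,|\,x_{N_C})$, defined arbitrarily on null events. By the Markov property,
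\[Q(x)=Q(x_Z)\prod_CQ(x_C\,|\,x_{N_C})\leq\prod_{C\text{ intact}}Q(x_C\,|\,x_{N_C})\leq q^{\eps n}Q'(x).\]
So $\KL{P}{Q'}\leq\KL{P}{Q}+\eps n\log_2q$. By the observation, applied to $G-D$ and its intact components, $Q'$ factorizes over the cliques of a $k$-tree containing $F$. Hence $\KL{P}{P_{G^*}}\leq\KL{P}{Q'}$.

(2) Apply Theorem~\ref{main} with deletion probability $\eps/d$. Obtain $B'$ from $B$ by removing all parents of each variable that loses an incoming edge. Mutual information is nonnegative, so $\Delta_{B'}\geq(1-\eps)\Delta_B$ for some outcome. Apply the observation with $C$ a single variable and $N_C$ its parent set in $B'$. It shows that $P_{B'}$ factorizes over the cliques of a $k$-tree containing $F$. By (\ref{loss}), $\Delta_{G^*}\geq\Delta_{B'}$.

For the last statement, take the graph $\Gamma_j$ from Theorem~\ref{converse} with $\delta=1/5$. Let the two ends of each soft edge share an independent uniform bit, and let the other variables be constant. By (\ref{loss}), a $k$-tree loses one bit for each soft edge that it omits. This is at least $4L^j/5\geq n/5$ bits.
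\end{proof}

When $F$ is the backbone, the algorithm of \cite{Ding} computes $G^*$ in polynomial time from the marginals of $P$. That algorithm therefore competes with all $K_h$-minor-free networks on the backbone, whatever their tree width. For edge weights, we can also require the output to belong to the class with which it competes.

\begin{theorem}
Let $\cal C$ be a proper minor-closed class that contains all paths. Given nonnegative weights on the pairs of variables, the problem of finding a heaviest graph in $\cal C$ that contains the backbone has a deterministic polynomial-time approximation scheme.
\end{theorem}

\begin{proof}
By Theorem~\ref{main}, it suffices to optimize exactly over the backbone graphs in $\cal C$ of tree width at most a constant $k$. We use a dynamic program in the style of \cite{ACP,Ding}. A state is a pair $(S,C)$, where $|S|\leq k+1$ and $C$ is a union of components of the backbone minus $S$. There are $O(n^{k+1})$ states. The solutions of a state are edge sets. For $C=\emptyset$ the only solution is the empty set. Otherwise a solution of $(S,C)$ is one of the following:
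\begin{enumerate}
\item[(i)] a union of solutions of states $(S,C_1)$ and $(S,C_2)$, where $C_1,C_2$ are nonempty and partition $C$;
\item[(ii)] a solution of a state $(S',C)$ with $S'\subsetneq S$;
\item[(iii)] a solution of a state $(S\cup\{v\},C\setminus\{v\})$ with $v\in C$, together with a set of edges from $v$ to $S$ that includes all such backbone edges.
\end{enumerate}
Each solution of $(\emptyset,\bx)$ contains the backbone, and the sets $S$ in its derivation form a tree decomposition of width at most $k$.

Conversely, let a backbone graph $G$ lie in a $k$-tree, and fix a creation order. Suppose $C$ is connected in $G$, and its neighborhood $S$ in $G$ precedes all of $C$. Then $S$ lies in the parent set of the earliest vertex $v$ of $C$, so $|S|\leq k$. Rules (iii), (i) and (ii) reduce $(S,C)$ to the components of $G[C\setminus\{v\}]$, which have the same property. Starting from $C=\bx$, we see that $E(G)$ is a solution.

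The class $\cal C$ has finitely many excluded minors \cite[XX]{RS}. So the effect of a solution of $(S,C)$ on membership in $\cal C$ depends only on its minors of bounded size rooted at $S$. This information has boundedly many possible values and can be computed in polynomial time \cite[XIII]{RS}. It suffices to keep a heaviest solution for each state and each value.
\end{proof}

Without a backbone, this problem is APX-hard already when $\cal C$ is the class of planar graphs \cite{CFFK}.

\subsection{Efficient Inference with Hard Constraints}

\begin{definition}\rm
An instance of {\sc Constrained MAP} consists of a graph $G$, a subgraph $F$, and an explicitly listed domain for each vertex. Each edge of $F$ carries a relation that must be satisfied. Each edge of $G$ carries a table of nonnegative rational rewards. The {\it MAP value} is the largest total reward of an assignment that satisfies all the relations.
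\end{definition}

This is the problem of finding a most probable assignment when the rewards are log-potentials and the assignments that violate a relation have probability zero. The domains and relations are unrestricted.

\begin{theorem}\label{map}
\begin{enumerate}
\item[(1)] Fix $h$, $p$ and $\eps>0$. If $G$ has no $K_h$ minor and $F$ has path width at most $p$, then the MAP value can be computed within a factor $1-\eps$ in deterministic polynomial time.
\item[(2)] Unless ${\rm FPT}={\rm W[1]}$, no polynomial-time algorithm approximates the MAP value within a constant factor when $G$ is planar and $F$ is a forest.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) We use the Sherali--Adams relaxation, as in \cite{RWZ}. Take $k\geq1$ from Theorem~\ref{main}. The linear program has a distribution over the assignments of each set of at most $k+1$ vertices. These distributions must have consistent marginals and must respect the relations. Let $\Lambda$ be the maximum expected reward, and let $\Lambda_e$ be the share of edge $e$ in an optimal solution. Clearly $\Lambda$ is at least the MAP value.

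For an outcome $D$ of the thinning, glue the local distributions along a tree decomposition of $G-D$. The resulting random assignment satisfies every relation, because $F\subseteq G-D$. Its expected reward is at least $\sum_{e\notin D}\Lambda_e$. Averaging over $D$ shows that the MAP value is at least $(1-\eps)\Lambda$. The same gluing shows that the program is feasible only if the instance is.

(2) We reduce from the W[1]-complete problem of deciding whether a graph $J$ has an $r$-clique. We may assume that $r\geq4$ and that $J$ has no isolated vertices. Fix $g$, let $G=\Gamma_L$ as in Definition~\ref{gadget}, and let $F$ be its forest of hard edges. Each grid will encode the clique as in grid tiling \cite{Marx}. A short checksum will pass its errors on to the deeper levels.

Choose a prime field $\mathbb F$ whose size is between $\max(|V(J)|,L)$ and twice that number. Regard the vertices of $J$ as elements of $\mathbb F$. Number the $L$ children of each copy by distinct elements $\lambda\in\mathbb F$. Every vertex of $G$ holds a {\it state} in $\mathbb F^2$. A grid vertex also holds a pair $(x,y)$ of vertices of $J$, with $x=y$ on the diagonal of its grid and $xy\in E(J)$ off the diagonal. The relations are as follows.
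\begin{itemize}
\item The vertices of a column have the same $y$, and the same state as the terminal to which the column is joined.
\item If a grid vertex holds the state $(\alpha,\beta)$ and the pair $(x,y)$, then the adjacent terminal of child number $\lambda$ has the state $(\alpha+\lambda\beta,\,x)$.
\end{itemize}
A soft edge has reward 1 if its ends have equal states. All other rewards are 0. The relations can always be satisfied, and the instance is built in time $f(r,g)\,|V(J)|^{O(1)}$ for a computable function $f$.

Suppose $z_1,\dots,z_r$ is a clique. Put $(z_i,z_j)$ in row $i$ and column $j$ of every grid, and give the two outermost terminals equal states. Then all $L^L$ soft edges are rewarded.

Suppose there is no $r$-clique, and fix an assignment that satisfies the relations. Call a copy {\it good} if its terminals have equal states. Every grid has two horizontal neighbors with different $x$, since otherwise its row values would form a clique. So a good copy has at most $L-g$ good children. If a copy is not good, its terminal states differ by some $(\alpha,\beta)\neq(0,0)$. The equation $\alpha+\lambda\beta=0$ has at most one solution, so at most one child is good. The fraction $\phi_i$ of good copies at depth $i$ therefore satisfies
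\[\phi_{i+1}\leq(1-g/L)\,\phi_i+1/L.\]
Hence $\phi_L\leq e^{-g}+1/g\leq2/g$, and the MAP value is at most $2L^L/g$.

For $g$ large enough, a constant-factor approximation distinguishes the two cases. It would thus decide the clique problem in fixed-parameter time.
\end{proof}

In case (1) an assignment can also be produced. Every step of the construction of $D$ takes polynomial time once the decomposition of Proposition~\ref{structure} is given; see \cite{DHK} for algorithms that compute it. Sampling $D$ and solving $G-D$ exactly gives expected reward at least $1-\eps$ times the MAP value.

\section{Concluding Remarks}

Among minor-closed classes of retained subgraphs, bounded path width is exactly what allows a minor-free network to be reduced to bounded tree width at small cost. This is so whether the cost is measured by deleted edges or by lost information. If ${\rm FPT}\neq{\rm W[1]}$, the same condition decides whether constrained inference can be approximated.

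The theorem does not extend to three-dimensional lattices. In the $r\times r\times2$ grid, let the backbone traverse the rows of the lower layer and then the columns of the upper layer. Contracting these rows and columns shows that a subgraph of tree width $k$ containing the backbone keeps at most $2kr$ of the $r^2$ edges between the layers. So a guarantee for chains folded in space needs assumptions beyond geometry.

Our values of $k$ are far from practical. Already for paths on a fixed surface, the bound is doubly exponential in $O(\eps^{-1}\log\eps^{-1})$. We do not know whether a polynomial in $1/\eps$ suffices.

\section*{Appendix A}

A frame is a tree decomposition indexed by a spanning forest. Blanco et al.\ \cite{Bla} studied such decompositions and showed that bounded tree width does not guarantee one of bounded width. We include a proof for path width, without claiming priority for this auxiliary fact. The induction follows the factorization idea of \cite{BP}.

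\begin{proof}[Proof of Lemma~\ref{frame}]
{\it Gluing.} Suppose two graphs have $b$-frames and share at most $w$ vertices. Deleting at most $w$ edges of the second forest turns the union of the two forests into a forest with the same components. Assign its whole component to each shared vertex, and to each vertex whose subtree has lost an edge. Keep the other subtrees. This is a $(2b+w+wb)$-frame of the union.

\medskip
{\it The induction.} Let $F$ have a path decomposition $B_1,\dots,B_r$ with bags of size at most $w$. Let $F[i,j]$ be the subgraph induced by $B_i\cup\dots\cup B_j$. Call a component of $F[i,j]$ {\it long} if it meets both $B_i$ and $B_j$, and let $s(i,j)\leq w$ be the number of long components. Each long component contains a long component of every subrange. So $s(i,j)$ cannot decrease when the range shrinks.

We use induction on $w$ and, for fixed $w$, downward induction on $s=s(1,r)$. The case $w=0$ is trivial. Put $i_0=1$. As long as possible, let $i_{a+1}$ be the least $j>i_a$ such that $B_j\cap B_{i_a}=\emptyset$ and $s(i_a,j)=s$. This gives pairwise disjoint sets $S_a=B_{i_a}$ for $0\leq a\leq\ell$. Let $S$ be their union, and put $S_{-1}=S_{\ell+1}=\emptyset$ and $i_{\ell+1}=r+1$.

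Let $F_a$ be the part of $F-S$ that lies in the bags strictly between $i_a$ and $i_{a+1}$. These bags split into three possibly empty ranges: initial bags that meet $S_a$, middle bags that avoid $S$, and final bags that meet $S_{a+1}$. In the first and last ranges, removing $S$ leaves bags of size at most $w-1$. For the middle range $[j,j']$, the choice of $i_{a+1}$ gives $s(j,j')\geq s(i_a,j')>s$. So the induction hypothesis applies to all three ranges. By gluing twice, each $F_a$ has a $b'$-frame, where $b'$ depends only on $w$ and $s$.

\medskip
{\it The quotient.} Obtain $K$ from $F$ by contracting each component of $F-S$ to a node. Let $K_a$ be the subgraph induced by $S_a$, $S_{a+1}$ and the nodes from $F_a$, and let $K_{-1}$ be empty. In each of the $s$ components of $K$ that come from long components of $F$, choose a shortest path from $S_0$ to $S_\ell$ as its {\it spine}. In each other component, choose one node as its spine.

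For $a<\ell$, exactly $s$ components of $K_a$ meet both $S_a$ and $S_{a+1}$. Each of the $s$ long spines passes through one of them, and different spines pass through different ones. So every one of them meets a spine.

Take $x\in S_a$, and let $C$ be its component in $K_{a-1}\cup K_a$. It has at most $3w$ vertices of $S$, and the contracted nodes are pairwise nonadjacent. So its diameter is at most $6w$. If $C$ meets $S_{a-1}$ or $S_{a+1}$, then it meets a spine by the previous paragraph. Otherwise $C$ is a whole component of $K$ and contains its spine. A contracted node is either isolated or adjacent to $S$. Hence every node of $K$ is within distance $d=6w+1$ of a spine.

Extend the spines to a spanning forest of $K$ by breadth-first search. The spines are shortest paths, so adjacent nodes of $K$ are at distance at most $d+(2d+1)+d=4d+1$ in this forest.

\medskip
{\it The frame.} Let $T$ consist of the forests of the frames of all $F_a$, together with one edge of $F$ for each edge of the forest of $K$. Keep the subtrees of the vertices outside $S$. For $u\in S$, let $T_u$ be the preimage of the ball of radius $4d+1$ around $u$ in the forest of $K$. This subtree contains all $F$-neighbors of $u$.

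Every edge of $K$ lies in some $K_a$. So at most $(8d+4)w$ vertices of $S$ are within distance $4d+1$ of a given node. We have therefore built a $\big(b'+(8d+4)w\big)$-frame of $F$.
\end{proof}

\end{document}
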